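\documentclass[11pt]{amsart}
\usepackage{amsfonts,amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\lambda}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\numberwithin{equation}{section}

\begin{document}

\title[Switching costs: a short proof]{Stable matchings with switching costs: a short proof of the threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In a market of $n$ firms and $n+k$ workers, a matching is $\eps$-stable if it survives when a matched agent changes partners only for a gain in utility exceeding $\eps$. Suppose that the utilities are independent and exponential with rate $\la$. Pittel and Rudov proved that, uniformly in $k\ge 0$, the expected number of $\eps$-stable matchings is polynomially bounded for $\eps\la=O(n^{-1}\log n)$, and super-polynomial for $\eps\la\gg n^{-1}\log n$. Their proof treats balanced and imbalanced markets separately, and relies on limit laws for random partitions of an interval and on Laplace's method. We give a short proof, the same for all $k$, from Bernoulli's inequality and one elementary integral. It shows that for all $n\ge1$, $k\ge0$ and $\eps\ge0$ the expectation lies between $(n+1)^{-2}(2-e^{-\eps\la})^n$ and $e^3n^2e^{2n\eps\la}$.
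\end{abstract}

\maketitle

\section{Introduction and main results}

Consider a market with firms $i\in[n]$ and workers $j\in[n+k]$, where $k\ge0$. A matching is an injection $M:[n]\to[n+k]$. There are $(n+k)_n$ matchings, where $(z)_n:=z(z-1)\cdots(z-n+1)$ for real $z$.

The preferences come from independent $[0,1]$-uniform random variables $X_{i,j}$ and $Y_{i,j}$, $i\in[n]$, $j\in[n+k]$. Given $\la>0$, worker $j$ has utility $\la^{-1}\log(1/X_{i,j})$ for firm $i$, and firm $i$ has utility $\la^{-1}\log(1/Y_{i,j})$ for worker $j$. In the model of Pittel and Rudov \cite{PR}, leaving a partner costs $\eps\ge0$, while an unmatched worker accepts any firm. Put
\[
q:=e^{-\eps\la}\in(0,1].
\]
A pair $(i,j)$ with $j\ne M(i)$ then \emph{blocks} $M$ if either

{\bf (a)} $j$ is matched, $X_{i,j}<qX_{i,M(i)}$ and $Y_{i,j}<qY_{M^{-1}(j),j}$; or

{\bf (b)} $j$ is unmatched and $X_{i,j}<qX_{i,M(i)}$.

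\noindent A matching with no blocking pair is called \emph{$\eps$-stable}, and $S^{\eps}(n,n+k)$ denotes the expected number of such matchings. For $\eps=0$ these are the stable matchings of Gale and Shapley \cite{GS}. A stable matching always exists and is $\eps$-stable, so $S^{\eps}(n,n+k)\ge1$.

Let us recall why this expectation is an integral. All matchings are equally likely to be $\eps$-stable, so take $M(i)=i$, and condition on $X_{i,i}=x_i$, $Y_{i,i}=y_i$, $i\in[n]$. Whether $(i,j)$ blocks now depends on $X_{i,j}$ and $Y_{i,j}$ alone. Hence the pairs with $j\neq i$ block independently, with probability $q^2x_iy_j$ if $j\le n$, and $qx_i$ if $j>n$. This gives the formula of \cite{PR},
\begin{equation}\label{integral}
S^{\eps}(n,n+k)=(n+k)_n\int\limits_{\bx,\by\in[0,1]^n}\prod_{i\ne j}(1-q^2x_iy_j)\prod_{i}(1-qx_i)^k\,d\bx\,d\by,
\end{equation}
with $i$ and $j$ running over $[n]$.

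For $q=1$ and $k=0$ the formula is due to Knuth \cite{Knu}. The derivation by conditioning is due to Pittel \cite{Pit1}, who went on to prove that $S^0(n,n)\sim e^{-1}n\log n$. After Ashlagi, Kanoria and Leshno \cite{AKL} had found that even $k=1$ changes the likely structure of stable matchings, Pittel \cite{Pit2} obtained the asymptotics of $S^0(n,n+k)$ for $k\ge1$. Pittel and Rudov determined the size of the switching cost at which polynomial growth ends.

\begin{theorem}[Pittel and Rudov \cite{PR}]\label{thm1}
Let $n\to\infty$, with $\eps\la$ depending on $n$.

{\bf (i)} If $\eps\la=O(n^{-1}\log n)$, then $\sup_{k\ge0}S^{\eps}(n,n+k)\le n^{O(1)}$.

{\bf (ii)} If $\eps\la\gg n^{-1}\log n$, that is $n\eps\la/\log n\to\infty$, then for every fixed $A$ we have $n^{-A}\inf_{k\ge0}S^{\eps}(n,n+k)\to\infty$.
\end{theorem}

The proof in \cite{PR}, the only one we know of, builds on the methods of \cite{Pit1,Pit2,Pit3}. It consists of four estimates, two for $k=0$ and two for $k\ge1$. Most of the work is in the lower bounds. There the integral is restricted to a region where the logarithm of the integrand can be expanded to second order. The region is measured by means of limit laws for the maximum and the sum of squares of uniform spacings, and for $k\ge1$ Laplace's method and Stirling's formula are needed as well.

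We obtain Theorem \ref{thm1} from two explicit inequalities.

\begin{theorem}\label{thm2}
For all $n\ge1$, $k\ge0$, $\eps\ge0$ and $\la>0$,
\[
\frac{(2-e^{-\eps\la})^n}{(n+1)^2}\le S^{\eps}(n,n+k)\le e^3n^2e^{2n\eps\la}.
\]
\end{theorem}

The main simplification is to bound the integrand from below by Bernoulli's inequality,
\begin{equation}\label{bern}
1-uy\ge(1-u)^y,\qquad u\in[0,1),\quad y\in[0,1],
\end{equation}
which says that the convex function $y\mapsto(1-u)^y$ lies below its chord. Like a Taylor expansion of the logarithm, it turns a product over $j$ into a function of $\sum_jy_j$. But it has no error term, so no region has to be chosen or measured. Both halves of Theorem \ref{thm2} then reduce to a single integral, which cancels $(n+k)_n$ up to a polynomial factor.

{\bf Note.} The plan of our upper bound is that of \cite{Pit2,Pit3,PR}: apply $1-z\le e^{-z}$, integrate out one side of the market, and restore the missing diagonal terms at the price of a constant factor. We carry it out in a shorter way that includes $k=0$. No estimate from those papers is used.

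\section{Proofs}

For fixed $\by$, the integrand in \eqref{integral} factors over the $x_i$. Thus
\begin{equation}\label{factor}
\begin{aligned}
S^{\eps}(n,n+k)&=(n+k)_n\int_{[0,1]^n}\prod_{i\in[n]}G_i(\by)\,d\by,\\
G_i(\by)&:=\int_0^1(1-qx)^k\prod_{j\in[n]\setminus\{i\}}(1-q^2xy_j)\,dx.
\end{aligned}
\end{equation}
Write $t:=y_1+\dots+y_n$. We will compare $\prod_iG_i(\by)$ with $(a+t)^{-n}$, for two values of $a$ close to $k$, and then use the following lemma.

\begin{lemma}\label{lem0}
For every $a>0$,
\[
\frac1{(a+n)_n}\le\int_{[0,1]^n}\frac{d\by}{(a+t)^n}\le\frac1{(a+n-1)_n}.
\]
\end{lemma}

\begin{proof}
With the exponent raised by one, the integral has a closed form:
\begin{equation}\label{exact}
J_n(a):=\int_{[0,1]^n}\frac{d\by}{(a+t)^{n+1}}=\frac1{a(a+1)\cdots(a+n)}.
\end{equation}
Indeed, $J_0(a)=1/a$. For $n\ge1$, integration over $y_n$ and induction give
\[
J_n(a)=\frac{J_{n-1}(a)-J_{n-1}(a+1)}{n}=\frac1n\cdot\frac{(a+n)-a}{a(a+1)\cdots(a+n)}.
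\]
Since $a\le a+t\le a+n$, the integral in the lemma lies between $aJ_n(a)$ and $(a+n)J_n(a)$. These are the stated bounds.
\end{proof}

\noindent{\bf Note.} Identity \eqref{exact} is an integral form of the classical formula for the $n$-th finite difference of $1/a$; see \cite[Section 5.3]{GKP}. It takes the place of the beta integral used for $k\ge1$ in \cite{Pit2,PR}.

\subsection{The upper bound}

\begin{lemma}\label{lem1}
For all $n\ge1$, $k\ge0$ and $q\in(0,1]$, we have
\[
S^{\eps}(n,n+k)\le e^3n^2q^{-2n}.
\]
\end{lemma}

\begin{proof}
By $1-z\le e^{-z}$ and $q\ge q^2$,
\[
G_i(\by)\le\int_0^1e^{-q^2x(k+t-y_i)}\,dx\le\frac{1}{q^2m_i},\qquad m_i:=\max\{1,\,k+t-y_i\},
\]
because $\int_0^1e^{-cx}\,dx\le\min\{1,1/c\}$ for $c\ge0$. Observe that $m_i\ge1$ and $2m_i\ge1+(k+t-y_i)\ge t$. Take $a=k+1/n$, which is positive even for $k=0$. Then $a+t\le m_i+y_i+1/n$, and so, for $t>0$,
\[
\prod_{i\in[n]}\frac{a+t}{m_i}\le\prod_{i\in[n]}\Bigl(1+\frac{2y_i}{t}+\frac1n\Bigr)\le\exp\Bigl(\sum_{i\in[n]}\Bigl(\frac{2y_i}{t}+\frac1n\Bigr)\Bigr)=e^3.
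\]
Hence $\prod_iG_i(\by)\le e^3q^{-2n}(a+t)^{-n}$. By \eqref{factor} and Lemma \ref{lem0},
\[
S^{\eps}(n,n+k)\le e^3q^{-2n}\,\frac{(k+1)(k+2)\cdots(k+n)}{a(a+1)\cdots(a+n-1)}\le e^3q^{-2n}\,\frac{n+k}{a},
\]
as $k+j\le a+j$ for $1\le j<n$. Finally, $n+k\le n+n^2k=n^2a$.
\end{proof}

\subsection{The lower bound}

\begin{lemma}\label{lem2}
For all $n\ge1$, $k\ge0$ and $q\in(0,1]$, we have
\[
S^{\eps}(n,n+k)\ge\frac{(2-q)^n}{(n+1)^2}.
\]
\end{lemma}

\begin{proof}
By \eqref{bern}, $1-q^2xy_j\ge1-qxy_j\ge(1-qx)^{y_j}$ for $0\le x<1$. So the integrand of $G_i(\by)$ is at least $(1-qx)^{k+t-y_i}\ge(1-qx)^{k+t+1}$, and
\[
G_i(\by)\ge\frac{1-(1-q)^{k+t+2}}{q(k+t+2)}\ge\frac{1-(1-q)^2}{q(k+t+2)}=\frac{2-q}{k+t+2}.
\]
By \eqref{factor} and Lemma \ref{lem0} with $a=k+2$,
\[
S^{\eps}(n,n+k)\ge(2-q)^n\frac{(n+k)_n}{(n+k+2)_n}=(2-q)^n\cdot\frac{k+1}{n+k+1}\cdot\frac{k+2}{n+k+2}.
\]
Each of the last two fractions is at least $1/(n+1)$.
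\end{proof}

Lemmas \ref{lem1} and \ref{lem2} together are Theorem \ref{thm2}.

\begin{proof}[Proof of Theorem \ref{thm1}]
{\bf (i)} If $\eps\la\le Cn^{-1}\log n$, then Theorem \ref{thm2} gives $S^{\eps}(n,n+k)\le e^3n^{2C+2}$ for every $k\ge0$.

{\bf (ii)} Fix $C>A+2$ with $C>0$. For large $n$ we have $\eps\la\ge\theta_n:=Cn^{-1}\log n$. Since $\log(2-e^{-\theta})\sim\theta$ as $\theta\to0$, Theorem \ref{thm2} gives
\[
\inf_{k\ge0}S^{\eps}(n,n+k)\ge\frac{(2-e^{-\theta_n})^n}{(n+1)^2}=n^{C-2+o(1)}\gg n^A.\qedhere
\]
\end{proof}

\end{document}
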